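# Frank-Wolfe Layers with Vanishing Weights: Polylogarithmic Depth and the Price of a Continuous Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The Differentiable Frank-Wolfe Layer (DFWLayer) enforces a weighted constraint $\|w\circ x\|_1\le t$ whose weights can be inputs. When a weight approaches zero, the diameter $M$ of the feasible region diverges, and so does the usual depth bound $O(LM^2/\epsilon)$. We determine the true dependence on $M$ for strongly convex objectives in fixed dimension $n$. With the exact vertex oracle and a short step that strictly overestimates the smoothness constant, depth $O(\log^{n-1}(M)/\epsilon)$ suffices, and this is tight jointly in $M$ and $\epsilon$. Every continuous and reasonably accurate oracle instead needs depth $\Omega(M^2)$ in the worst case, already for a projection in the plane. The same lower bound holds for the annealed softmax, however fast it is cooled, and for the exact $\ell_p$ oracle for every $p>1$. Averaging steps rather than vertices gives a continuous layer whose depth does not depend on the weights.

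## 1 Introduction & Related Work

Optimization layers let a network respect constraints that change with its input. DFWLayer (Liu et al., 2023) unrolls the short-step Frank-Wolfe method on a weighted norm ball, and for the $\ell_1$ norm it replaces the best vertex by a softmax average. In its robotics application the constraint limits mechanical power, and the weights are joint velocities. A velocity passes through zero whenever a joint reverses, so arbitrarily elongated balls arise in ordinary operation. *How deep must the layer be when some weights nearly vanish?*

Existing bounds give the same answer, of order $M^2$, for the exact oracle and for a cold softmax. We show that their worst-case depths are exponentially far apart. The exact oracle loses only one factor $\log M$ for each scale of small weights, whereas continuity of the oracle forces the full factor $M^2$.

The Frank-Wolfe bounds that we know grow polynomially as the ball is stretched along one axis. The curvature constant of Jaggi (2013) is at least $\mu M^2$ for a $\mu$-strongly convex objective. The faster rates of Guélat & Marcotte (1986), Lacoste-Julien & Jaggi (2015) and Wirth et al. (2024) compare the diameter with a width or a facial distance. When all axes grow together, Frank-Wolfe approaches matching pursuit (Locatello et al., 2017). Wang et al. (2022) handle exactly zero weights by adding gradient steps along the unbounded subspace, and Garber & Wolf (2021) weaken the role of the diameter with a stronger oracle. Our upper bound concerns the unmodified iteration.

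The closest precedent for our counting argument is Güntürk & Thao (2019), who show that the sorted displacements of relaxed projections onto finitely many subspaces decay root-exponentially. In our setting the objective need not be quadratic, the directions move, and every step shrinks all other coordinates. Halbey et al. (2026a,b) construct slow trajectories on Euclidean and $\ell_p$ balls to study the dependence on $\epsilon$. For the dependence on $M$, we use the classical interval-covering method of one-dimensional dynamics.

## 2 Methodology

Put $a_i=t/|w_i|$ and $\|x\|_a=\sum_i|x_i|/a_i$. The feasible region
$$\mathcal C=\{x:\|x\|_a\le1\}=\operatorname{conv}\{\pm a_ie_i\}$$
has diameter $M=2\max_ia_i$. Unmarked norms are Euclidean. Starting from $x_0=0$, with $g_k=\nabla f(x_k)$ and an oracle answer $s_k\in\mathcal C$, the layer computes
$$d_k=s_k-x_k,\qquad G_k=-\langle g_k,d_k\rangle,\qquad \gamma_k=\min\Big\{\frac{G_k}{L\|d_k\|^2},1\Big\},\qquad x_{k+1}=x_k+\gamma_kd_k .\tag{1}$$

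The *score* of axis $i$ is $a_i|g_{k,i}|$. The *exact oracle* returns $-a_i\operatorname{sign}(g_{k,i})e_i$ for an axis of largest score, with arbitrary tie-breaking. DFWLayer returns
$$s_k=-a\circ\operatorname{sign}(g_k)\circ\operatorname{softmax}(a\circ|g_k|/\tau_k).\tag{2}$$
We take $\operatorname{sign}(0)=1$, and $\gamma_k=0$ if $d_k=0$. Write $h_k=f(x_k)-\min_{\mathcal C}f$. The *depth* $N(\epsilon)$ is the first $k$ with $h_k\le\epsilon$.

**Assumption 2.1.** The function $f$ is $1$-strongly convex and $(L-1)$-smooth, and $h_0\le1$.

Up to normalization, this says that $f$ is strongly convex and that $L$ strictly exceeds its smoothness constant. If $f$ is $\mu$-strongly convex and $(L-\mu)$-smooth with $h_0\le H$, replace $(L,a,\epsilon)$ by $(L/\mu,\ a\sqrt{\mu/H},\ \epsilon/H)$. The choice $H=\|\nabla f(0)\|^2/(2\mu)$ works for all weights.

Call axis $i$ *long* if $a_i>\rho:=\max\{6\sqrt n,\min_ja_j\}$, and call $\lfloor\log_2a_i\rfloor$ its *level*. Let $m$ be the number of distinct levels among the long axes. Then $m\le n-1$.

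**Theorem 2.2.** *Under Assumption 2.1, iteration (1) with the exact oracle satisfies*
$$N(\epsilon)\le(2+2K\ln M)^m\left\lceil\frac{648\,nL}{\epsilon}\right\rceil,\qquad K=3000\,nL^5 .$$

The theorem needs no condition on the position of the solution and no strict complementarity. Any number of weights vanishing at comparable speeds cost only a bounded number of logarithms.

Section 3 shows that smoothing the oracle destroys this behavior. One can instead smooth after the step. For $v\in V=\{0,\pm a_1e_1,\dots,\pm a_ne_n\}$, let $y_v$ be the projection of $x_k-g_k/L$ onto the segment $[x_k,v]$, and set
$$\delta_v=\langle g_k,x_k-y_v\rangle-\frac L2\|y_v-x_k\|^2,\qquad x_{k+1}=\sum_{v\in V}\operatorname{softmax}(\delta/\tau_k)_v\,y_v .\tag{3}$$
Ranking directions by their model decrease is a known idea: see the Gauss-Southwell-$q$ rule (Nutini et al., 2015) and projected-vertex descent (arXiv:2612.20602). This ranking tolerates averaging.

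**Proposition 2.3.** *Update (3) is feasible, continuous in $(x_k,g_k,a)$, and costs $O(n)$ operations. Under Assumption 2.1, it has $N(\epsilon)\le\lceil216\,n^2L/\epsilon\rceil$ for all weights and all temperatures $\tau_k>0$.*

Both results are proved in Appendix A.2.

## 3 Comparative Results

We compare the layers by lower bounds on explicit quadratic programs, proved in Appendix A.3. First, all $n-1$ logarithms in Theorem 2.2 are needed, and they do multiply $1/\epsilon$.

**Theorem 3.1.** *Let $n\ge2$ and $L\ge500$. Let $f(x)=\frac12x^TPx-e_n^Tx$, where $P$ is tridiagonal with diagonal entries $3$ and neighboring entries $-1$. Take $a_n=1/6$ and $a_i=A^{n-i}$ for $i<n$, where $A>(8L)^6$. Then Assumption 2.1 holds, and for $A^{-1/2}\le\epsilon\le1/80$ the exact oracle has*
$$N(\epsilon)\ge\frac1{20\,\epsilon}\left\lfloor\frac{\log_2(M/2)}{3(n-1)}\right\rfloor^{n-1}.$$

Next, consider the projection of a point that is already feasible:
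$$f(x)=\tfrac12\|x-\theta\|^2,\qquad \theta=(\theta_1,1),\quad|\theta_1|\le1,\qquad a=(20A,20),\quad A\ge1,\qquad L=2.\tag{4}$$
Assumption 2.1 holds with $M=40A$. By Theorem 2.2, the exact oracle has $N(1/10)=O(\log M)$ for every $\theta_1$.

Call an oracle $g\mapsto s(g)$ *half-accurate* if $|s_i(g)|\le a_i$ for each $i$ and
$$-\langle g,s(g)\rangle\ge\tfrac12\max_ia_i|g_i|.$$
We allow values in the bounding box of $\mathcal C$ so that weighted $\ell_p$ balls are covered too.

**Theorem 3.2.** *There are absolute constants $c,A_0>0$ such that the following statements hold for problem (4).*

*(a) Let $A\ge A_0$. For every sequence of half-accurate oracles that are continuous on $\mathbb R^2\setminus\{0\}$, some input $\theta_1$ has $N(1/10)\ge cM^2$. The same conclusion holds for (2) with any temperatures $\tau_k\in(0,1]$, and for the exact extreme-point oracle of the weighted $\ell_p$ ball, for every $1<p\le\infty$.*

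*(b) If (2) is used with $\tau_k\ge\tau>0$ for all $k$, then every input has $N(1/10)\ge10^{-6}e^{-58/\tau}M^2$.*

Part (a) includes the schedule $\tau_k=2^{-\lfloor k/T\rfloor}$ of Liu et al. (2023). It also allows temperatures that are arbitrarily small compared with $1/M$, so reducing the approximation error does not remove the slowdown.

**Table 1.** Worst-case depth at accuracy $1/10$ or any smaller fixed accuracy, as $M\to\infty$ with $n$ and $L$ fixed.

| Layer | Dependence on $M$ |
|---|---|
| $\ell_1$, exact oracle | $O(\log^{n-1}M)$, attained in Theorem 3.1 |
| $\ell_1$, softmax of vertices, any $\tau_k\le1$ | $\Omega(M^2)$ |
| $\ell_p$, exact oracle, any $p>1$ | $\Omega(M^2)$ |
| $\ell_1$, softmax of steps (3) | $O(1)$ |

The difference also appears on average. Suppose the weights are random with $\Pr(|w_i|\le y)=O(y)$, and Assumption 2.1 holds for all of them. By Theorem 2.2, the depth with the exact oracle has finite moments of every order. By Theorem 3.2(b), the expected depth of a fixed-temperature DFWLayer on (4) is infinite if the density of $w_1$ is bounded below near zero.

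## 4 Conclusions

Nearly vanishing weights slow exact Frank-Wolfe on an $\ell_1$ ball by a polylogarithmic factor with sharp exponent $n-1$. A continuous half-accurate oracle makes this factor quadratic in the worst case, and averaging after the step removes it.

We have not optimized the constants in $n$ and $L$, so Theorem 2.2 improves on the classical bound only for large $M$. It does not cover a step constant exactly equal to the smoothness constant. Theorem 3.2(a) is a worst-case statement, and the slow inputs that it constructs may form a very small set. The typical depth under fast annealing remains open.

## A Appendix

### A.1 Algorithm Details

**Algorithm 1: one step of update (3).** The inputs are $x$, $g=\nabla f(x)$, $a$ and $\tau$.

1. For each $v\in V$, compute $G_v=\langle g,x-v\rangle$ and $\|v-x\|^2$.
2. Let $\gamma_v$ be $G_v/(L\|v-x\|^2)$ clipped to $[0,1]$, with $\gamma_v=0$ if $v=x$.
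3. Set $\delta_v=\gamma_vG_v-\frac L2\gamma_v^2\|v-x\|^2$ and $\pi=\operatorname{softmax}(\delta/\tau)$.
4. Return $(1-\sum_v\pi_v\gamma_v)\,x+\sum_v\pi_v\gamma_vv$.

Once $\langle g,x\rangle$ and $\|x\|^2$ are known, each $v$ costs $O(1)$ operations.

### A.2 Theoretical Results

We analyze the exact oracle under Assumption 2.1, which implies $L\ge2$. Put $\Delta_k=f(x_k)-f(x_{k+1})$. Convexity gives $G_k\ge h_k$. Since $L\gamma_k\|d_k\|^2\le G_k$, smoothness gives
$$\Delta_k\ge\gamma_kG_k-\frac{L-1}2\gamma_k^2\|d_k\|^2\ge\frac12\Big(1+\frac1L\Big)\gamma_kG_k .\tag{5}$$
Hence $h_k\le1$ for all $k$. If $x^*$ is the solution, strong convexity gives $\|x_k-x^*\|^2\le2h_k\le\|g_k\|^2$. In particular,
$$\|x^*\|\le\sqrt2,\qquad\|x_k\|<3 .\tag{6}$$
A step is *far* if it uses a long axis, and *near* otherwise. A far step has the level of its axis.

**Lemma A.1.** *A near step has $\Delta_k\ge h_k^2/(162\,nL)$. A far step on axis $i$ has*
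$$\Delta_k\ge\frac{2G_k^2}{9La_i^2}\qquad\text{and}\qquad\Delta_k\ge\frac{h_k^2}{2LM^2}.$$

*Proof.* We may assume $h_k>0$. For a near step, we claim that $G_k/\|d_k\|\ge h_k/(9\sqrt n)$. If $\rho=6\sqrt n$, this follows from $\|d_k\|\le9\sqrt n$. Otherwise all $a_j\ge\rho>6\sqrt n$, so $\|x_k\|_a\le1/2$ by (6). Then $G_k$ is at least half the largest score, hence at least $\rho\|g_k\|/(2\sqrt n)$. The claim follows from $\|d_k\|\le2\rho$ and $\|g_k\|\ge h_k$. By (5),
$$\Delta_k\ge\min\Big\{\frac{G_k}2,\frac{G_k^2}{2L\|d_k\|^2}\Big\}\ge\frac{h_k^2}{162\,nL}.$$

A far vertex has norm greater than $6$, so (6) rules out $\gamma_k=1$. Thus $\Delta_k\ge G_k^2/(2L\|d_k\|^2)$, and $\|d_k\|\le\frac32a_i\le M$. ∎

The main step is to show that a far step earns a fixed fraction of all the progress made before a lower level is next used. The difficulty is that far steps also make progress by shrinking the other coordinates. We control this using the reflection symmetry of the ball.

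**Lemma A.2.** *Suppose steps $k,\dots,N-1$ are far, and none has a lower level than step $k$. Then*
$$f(x_k)-f(x_N)\le K\Delta_k .$$

*Proof.* Let step $k$ use axis $i$, and let $S$ be the set of long axes of at least its level. Every $j\in S$ has $a_j\ge\max\{a_i/2,6\sqrt n\}$. Split $x_k=y+z$, with $y$ supported in $S$ and $z$ outside $S$. By (6), $\|y\|_a\le1/2$. For $k\le l\le N$, define
$$\Gamma_l=1-\prod_{j=k}^{l-1}(1-\gamma_j),\qquad D_l=\|x_l-x_k\|,\qquad\Phi_l=f(x_k)-f(x_l).$$
Also put $\beta=4\sqrt n\,G_k/a_i$ and $q=\langle g_k,z\rangle/\|z\|$, with $q=0$ if $z=0$.

*An upper bound on $\Phi_l$.* We have $x_l=(1-\Gamma_l)x_k+\Gamma_lv$ for some $v\in\mathcal C$ supported in $S$. With $u=\Gamma_l(v-y)$, this gives the orthogonal decomposition
$$x_l-x_k=u-\Gamma_lz .$$
So $\|u\|\le D_l$ and $\Gamma_l\|z\|\le D_l$.

Let $\Gamma'=\min\{\Gamma_l,2\|u\|_a\}$. Then $\|u+\Gamma'y\|_a\le\Gamma'$: use $v\in\mathcal C$ if $\Gamma'=\Gamma_l$, and the triangle inequality otherwise. Hence $u+\Gamma'y=\Gamma'v'$ for some $v'\in\mathcal C$, and
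$$x_l-x_k=\Gamma'(v'-x_k)-(\Gamma_l-\Gamma')z .$$
Optimality of $s_k$ gives $\langle g_k,x_k-v'\rangle\le G_k$. Moreover, $\Gamma'G_k\le2\|u\|_aG_k\le\beta D_l$. By strong convexity, with $q^+=\max\{q,0\}$,
$$\Phi_l\le\beta D_l+\Gamma_l\|z\|q^+-\tfrac12D_l^2 .\tag{7}$$

*Case $q\le8L^2\beta$.* Using $\Gamma_N\|z\|\le D_N$ in (7), we get $\Phi_N\le\frac12(\beta+q^+)^2\le\frac{81}2L^4\beta^2$.

*Case $q>8L^2\beta$.* We show by induction that $D_l\le2\beta$, starting from $D_k=0$. Suppose this holds at all $j$ with $k\le j<l$. For these $j$, smoothness gives
$$\langle g_j,z\rangle\ge(q-2L\beta)\|z\|\ge\Big(1-\frac1{4L}\Big)q\|z\| .$$
The part of $x_j$ outside $S$ is $(1-\Gamma_j)z$. Reversing its sign gives another feasible point, so
$$G_j\ge2(1-\Gamma_j)\langle g_j,z\rangle .$$
Insert this in (5), use $\gamma_j(1-\Gamma_j)=\Gamma_{j+1}-\Gamma_j$, and sum over $j$:
$$\Phi_l\ge\Big(1+\frac1L\Big)\Big(1-\frac1{4L}\Big)\Gamma_l\|z\|q\ge\Big(1+\frac1{2L}\Big)\Gamma_l\|z\|q .$$
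Together with (7), this yields
$$0\le\frac{\Phi_l}{2L+1}\le\beta D_l-\tfrac12D_l^2 .$$
Thus $D_l\le2\beta$, which closes the induction. The same inequality gives $\Phi_N\le\frac12(2L+1)\beta^2$.

In both cases $\Phi_N\le\frac{81}2L^4\beta^2=648\,nL^4G_k^2/a_i^2$. By Lemma A.1, this is at most $2916\,nL^5\Delta_k$. ∎

**Lemma A.3.** *Consider a run of consecutive far steps that uses at most $j$ levels. Suppose each step decreases $f$ by at least $\delta>0$, and the total decrease is at most $Q\delta$, where $Q\ge1$. Then the run has at most $(2+K\ln Q)^j-1$ steps.*

*Proof.* We use induction on $j$; the case $j=0$ is trivial. Let $x_N$ be the last iterate of the run. Before each step $l$, the remaining decrease $f(x_l)-f(x_N)$ lies in $[\delta,Q\delta]$, and it never grows. By Lemma A.2, each step of the lowest level present multiplies it by at most $1-1/K$. So there are at most $1+K\ln Q$ such steps.

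Removing them leaves at most $2+K\ln Q$ possibly empty runs, each satisfying the hypotheses with $j-1$ levels. The length of the original run plus one is the sum, over these runs, of their lengths plus one. ∎

*Proof of Theorem 2.2.* If $m=0$, all steps are near and Lemma A.1 suffices. Otherwise let $\Lambda=\lfloor(2+2K\ln M)^m\rfloor$. We claim that
$$h_{k+\Lambda}\le h_k-\frac{h_k^2}{648\,nL}\qquad\text{for all }k.\tag{8}$$
If (8) fails, then $h_l\ge h_k/2>0$ for $k\le l\le k+\Lambda$. By Lemma A.1, a single near step would give (8). So all $\Lambda$ steps are far, and each decreases $f$ by at least $\delta=h_k^2/(8LM^2)$. Their total decrease is less than $h_k^2/(648\,nL)\le M^2\delta$. Lemma A.3 with $Q=M^2$ allows at most $\Lambda-1$ steps, a contradiction.

By (8), $1/h_k$ increases by at least $1/(648\,nL)$ every $\Lambda$ steps. The theorem follows. ∎

**Remark A.4.** The proof applies unchanged to a group constraint $\sum_{i=1}^n|w_i|\,\|x_{(i)}\|\le t$ with Euclidean blocks $x_{(i)}$. The bound then depends on the number of blocks and not on their dimensions.

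*Proof of Proposition 2.3.* The update is a convex combination of feasible points. Projection onto a segment is continuous in the point and in the endpoints. Algorithm 1 gives the cost.

Let $\delta=\max_v\delta_v$. Smoothness gives $f(y_v)\le f(x_k)-\delta_v$, and $\delta_v\ge0$. So $f$ decreases, (6) remains valid, and $\delta\le1$. The largest softmax weight is at least $1/(3n)$, so convexity gives
$$h_{k+1}\le h_k-\delta/(3n).$$

Considering separately $\gamma_v=1$ and $\gamma_v<1$ shows that $G_v\le2\delta+\|v-x_k\|\sqrt{2L\delta}$. Write $x^*=\sum_v\alpha_vv$, placing weight $|x_i^*|/a_i$ on the appropriate vertex of axis $i$ and the remaining weight on $0$. Then $\sum_v\alpha_v\|v-x_k\|\le\|x^*\|_1+3\le\sqrt{2n}+3$. Since $2\delta\le\sqrt{2L\delta}$,
$$h_k\le\sum_v\alpha_vG_v\le(\sqrt{2n}+4)\sqrt{2L\delta}\le6\sqrt{2nL\delta}.$$
Hence $h_{k+1}\le h_k-h_k^2/(216\,n^2L)$, and the bound follows. ∎

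### A.3 Comparison Details

Throughout, $b=-\nabla f(x)$. Subscripts on $x$, $b$ and $d$ now denote coordinates, and a superscript $+$ denotes the next iterate.

#### A.3.1 Quadratic Programs with Many Scales

*Proof of Theorem 3.1.* The eigenvalues of $P$ lie in $[1,5]$ and $h_0\le1/2$, so Assumption 2.1 holds.

**Invariants.** We show that $x\ge0$ and $b=e_n-Px\ge0$ at every iterate. This holds at the origin. Suppose it holds at the current iterate. Summing the first $n-1$ rows of $b=e_n-Px$ gives
$$\sum_{j<n}(b_j+x_j)\le x_n\le\tfrac16 .\tag{9}$$
Consequently $\|x\|\le1/3$, $b_n=1-3x_n+x_{n-1}\in[1/2,1]$, and $0\le\langle b,x\rangle\le x_n\le1/6$. The oracle returns a positive vertex $a_ie_i$, with score $r=a_ib_i$. So $x^+\ge0$, and with $\lambda=\gamma a_i$,
$$b^+=(1-\gamma)b+\gamma e_n-\lambda Pe_i .\tag{10}$$
All coordinates of $b^+$ other than the $i$-th are nonnegative. If $i=n$, then $b_n^+=(1-\gamma)b_n+\gamma/2\ge0$.

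If $i<n$, then $r-1/6\le G\le r$ and $\big|\|d\|-a_i\big|\le1/3$. It follows that $\gamma\le1/4$ and
$$\lambda\le\frac{2b_i}L,\qquad b_i^+\ge\frac{b_i}2,\qquad\text{and}\qquad\lambda\ge\frac{b_i}{2L}\ \text{ if }r\ge1 .\tag{11}$$
This proves the invariants. Call a step *heavy* if $i<n$ and $r\ge1$.

**Many steps use axis $n$.** This part is a zigzagging argument in the spirit of Canon & Cullum (1968). Put $\xi=1/6-x_n$. At a step on axis $n$, we have $G\le b_n\xi\le\xi$. Comparing scores gives
$$\frac1{6A}\ge b_{n-1}\ge x_n-3x_{n-1},$$
so $3x_{n-1}+\xi\ge1/7$. Therefore $\|d\|^2\ge x_{n-1}^2+\xi^2\ge1/490$, and $\gamma\le\xi$. Since $\xi^+=(1-\gamma)\xi$, the step increases $1/\xi$ by at most $2$. Other steps do not decrease $\xi$.

Let $\nu=1-\|x\|_a$. By (9), $\nu\ge6\xi-1/(6A)$. The point $x+(\nu/6)e_n$ is feasible and lowers $f$ by at least $\nu/24$. Thus $h\le\epsilon$ forces $\xi\le4\epsilon+1/(36A)\le5\epsilon$.

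Initially $1/\xi=6$. So at least $1/(10\epsilon)-3$ steps before time $N(\epsilon)$ use axis $n$. As $\epsilon\le1/80$, there are at least $1/(20\epsilon)$ gaps between consecutive such steps.

**Each gap contains nested runs.** Put $J=\lfloor\frac13\log_2A\rfloor$. Let step $k$ use an axis $i\ge2$ with score $r$. Suppose that it is heavy, or that $i=n$ and $h_k>\epsilon$. Let $k'<\infty$ be the next step on an axis of index at least $i$. We claim that at least $J$ heavy steps on axis $i-1$ lie between $k$ and $k'$.

Set $\bar r=2r$ if $i<n$, and $\bar r=1$ if $i=n$. We first check that all scores of axes $j\ge i$ stay at most $\bar r$ up to time $k'$.

- The score of axis $n$ is always at most $1/6$.
- For $i<j<n$, equation (10) can increase $b_j$ only at step $k$, and only if $j=i+1$. The score then grows by at most $a_{i+1}\lambda\le r$.
- For $j=i<n$, the sum $\sum_{l\le i}b_l$ starts at most $r\sum_{l\le i}1/a_l\le2r/a_i$. By (10), steps on axes of index at most $i$ do not increase it.

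Just after step $k$, the score of axis $i-1$ is at least $a_{i-1}\lambda$. If $i<n$, this is at least $Ar/(2L)$ by (11). If $i=n$, then $\|d\|\le1/2$ and $G>\epsilon$, so $\gamma\ge4\epsilon/L$ and the score is at least $2\sqrt A/(3L)$. In both cases it is at least $\bar r\sqrt A/(4L)$.

All steps strictly between $k$ and $k'$ use positive vertices of length at least $A$. If $1-\Gamma$ is the product of their factors $1-\gamma$, then (9) gives $\Gamma A\le1/6$. So this product is at least $1/2$. A step on axis $i-1$ retains at least half of $b_{i-1}$, and a step of smaller index retains at least a fraction $1-\gamma$. Hence, while at most $J$ steps on axis $i-1$ have been taken, its score is at least
$$2^{-J}\,\frac{\bar r\sqrt A}{8L}\ge\bar r\,\frac{A^{1/6}}{8L}>\bar r\ge1 .$$
During this period no axis $j\ge i$ can be selected, and every step on axis $i-1$ is heavy. This proves the claim.

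The intervals that the claim assigns to distinct heavy steps on axis $i-1$ are disjoint and lie inside $(k,k')$. Applying it successively for $i=n,n-1,\dots,2$ shows that every gap contains at least $J^{n-1}$ steps. Since $M=2A^{n-1}$, the theorem follows. ∎

#### A.3.2 Projection with a Continuous Oracle

*Proof of Theorem 3.2(a).* Here $b=\theta-x$. Write
$$Y=Ab_1,\qquad u=b_2,\qquad s=20(A\sigma_1,\sigma_2),\qquad W=Y\sigma_1+u\sigma_2 .$$
Half-accuracy means $|\sigma_1|,|\sigma_2|\le1$ and $W\ge\frac12\max\{|Y|,|u|\}$.

**One step.** Consider the region
$$|\theta_1|\le30/A,\qquad|Y|\le30,\qquad|x_2|\le1/2 .\tag{12}$$
In it, $u\in[1/2,3/2]$, $|x_1|\le60/A$ and $W\in[1/4,32]$. Half-accuracy also gives
$$|Y|\ge6\quad\Longrightarrow\quad\sigma_1\operatorname{sign}(Y)\ge1/4 .\tag{13}$$
For large $A$ we have $|\langle b,x\rangle|\le1$, so $G=20W-\langle b,x\rangle\in[16W,24W]$.

Suppose in addition that $|\sigma_1|\ge\eta:=1/720$. Then $d_1=20A\sigma_1(1+o(1))$ and $\|d\|^2=d_1^2(1+o(1))$, uniformly as $A\to\infty$. Since $Y^+=Y-A\gamma d_1$, there are absolute constants $A_0,C_0$ such that, for $A\ge A_0$,
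$$0<\gamma\le\frac{C_0}{A^2},\qquad Y^+=Y-\omega\frac W{\sigma_1}\quad\text{for some }\omega\in[\tfrac13,\tfrac23].\tag{14}$$
This has three consequences:

1. If $\sigma_1\ge\eta$, then $Y^+<Y\le30$.
2. If $Y=30$, then $W/\sigma_1\le36$ by (13), so $Y^+\ge6$.
3. If $\sigma_1=\eta$, then $Y^+\le30-1/(12\eta)=-30$.

The mirror statements hold after reversing the signs of $Y$ and $\sigma_1$.

**Nested intervals.** For each $k\le A^2/(40C_0)$, we construct a compact interval $I_k$ of inputs $\theta_1$ with the following properties.

- On $I_k$, all steps before $k$ satisfy (12) and $|\sigma_1|\ge\eta$.
- The $k$-th iterate is continuous on $I_k$ and satisfies (12).
- For some sign $\varsigma$, it has $\varsigma Y=30$ at one endpoint of $I_k$ and $\varsigma Y\le-6$ at the other.

Take $I_0=[-30/A,30/A]$. Given $I_k$, suppose by symmetry that $\varsigma=1$, and let $e$ be the endpoint where $Y=30$. By (13), $\sigma_1\ge1/4$ at $e$ and $\sigma_1\le-1/4$ at the other endpoint.

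Move from $e$ to the first input where $\sigma_1=\eta$. This input exists because the oracle is continuous. On the interval traversed, $Y^+$ is continuous and less than $30$. It starts at least $6$ and ends at most $-30$. Let $I_{k+1}$ run from $e$ to the first input where $Y^+=-30$.

The endpoint condition now holds with $\varsigma=-1$. The remaining part of (12) follows from (14):
$$|x_2^+|\le20\sum_{l\le k}\gamma_l\le\frac{20C_0(k+1)}{A^2}\le\frac12 .$$
This completes the construction. Every input in the last interval has $h\ge u^2/2\ge1/8$ at all these times. Therefore $N(1/10)\ge A^2/(40C_0)$, a constant multiple of $M^2$.

**The softmax oracle.** For $u\ge1/2$, oracle (2) has $\sigma=(\pm\pi,1-\pi)$, where the sign is that of $Y$ if $Y\ne0$, and
$$\pi=\frac1{1+\exp(20(u-|Y|)/\tau_k)}.$$
It is half-accurate because the larger score receives weight at least $1/2$. It jumps at $Y=0$. However, $\pi\le e^{-8}<\eta$ on the strip $|Y|\le1/10$.

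On this strip, replace $\sigma_1$ by $10Y\pi$. The modified oracle is continuous and half-accurate for $u\ge1/2$, which is all that the construction uses. The resulting trajectory has $|\sigma_1|\ge\eta$ at every step, so it never queries the strip. It is therefore also a trajectory of the original DFWLayer.

**The $\ell_p$ oracles.** For $1<p<\infty$, the exact oracle is continuous away from zero. It has $W=\|(Y,u)\|_{p/(p-1)}$, so it is half-accurate. The solution is still $\theta$, and the construction applies. The case $p=\infty$ is treated at the end of the next proof. ∎

*Proof of Theorem 3.2(b).* Whatever the sign of $G_k$, rule (1) gives $\gamma_kG_k\ge L\gamma_k^2\|d_k\|^2$. Hence $\Delta_k\ge\gamma_k^2\|d_k\|^2$. It follows that $\|b\|\le\sqrt2$ and $\|x\|<3$ at all times, and that
$$\sum_k\gamma_k^2\|d_k\|^2\le1 .$$

The score of the second axis is at most $29$. So the softmax weight of the first is at least $\pi_0=\frac12e^{-29/\tau}$. If $\pi_0a_1<6$, the claimed bound is less than $1$ and is trivial. Otherwise $\|d_k\|\ge\pi_0a_1/2$ for all $k$.

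Step $k$ changes $x_2$ by at most $23|\gamma_k|$, and $h\le1/10$ requires $x_2\ge1/2$. If $N=N(1/10)$ is finite, the Cauchy-Schwarz inequality gives
$$\frac1{46^2}\le\Big(\sum_{k<N}|\gamma_k|\Big)^2\le\frac{4N}{(\pi_0a_1)^2}.$$
Substituting $a_1=M/2$ proves (b).

Every extreme point of the weighted $\ell_\infty$ ball has first coordinate $\pm a_1$. The same argument with $\pi_0=1$ therefore proves the case $p=\infty$ of (a). ∎
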